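# Disclosure Control under Background Knowledge by Maximum-Entropy Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Does heterogeneous generalization protect people as well as homogeneous grouping once the adversary knows something about the data? Its privacy argument rests on *equiprobability*: each tuple is equally likely to be any of its $\ell$ matches. Yet an equiprobable scheme may give away the whole table when a single link leaks.

In this paper, we bound what the equiprobable scheme of *maximum entropy* discloses, on every $\ell$-regular generalization graph chosen without reference to the sensitive values. Let those values be independent, with $m$ possible outcomes. Take any group of tuples, and tell the adversary the values and links of everyone else. The release then discloses on average at most $m(2+\frac12\ln K)/K$ nats per member, where $K$ is the mean number of members matching a record that matches the group.

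For values drawn from one fixed distribution, the whole release discloses at most $1+o(1)$ times as much as homogeneous groups of size $\ell$ do, as $\ell\to\infty$. For such values, $t$ leaked links of other people raise the chance of finding any given person's record to at most $(t+1)/\ell$, or $2^t/\ell$ if they are chosen adaptively. No scheme does better on all graphs. The main tool is a conditional form of the van der Waerden bound on permanents.

## 1 Introduction

Homogeneous generalization partitions a table into groups and hides each tuple within its group. Heterogeneous generalization [10, 27, 29] replaces the groups by an arbitrary $\ell$-regular bipartite graph between tuples and published records. A secret random perfect matching, the *assignment*, carries the sensitive values (SVs) across. Gkountouna et al. [12] use this freedom to gain utility under $\ell$-diversity and $\beta$-likeness.

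This line of work holds that the gain costs no privacy, because each of a tuple's $\ell$ matches is equally likely. That argument covers only an adversary who knows nothing about any individual's SV or record. Suppose that we split the graph into $\ell$ publicly known disjoint assignments and pick one uniformly. Every match is equiprobable, but one person who recognizes her own record learns the entire assignment. Existing algorithms therefore randomize the split as well, yet their analyses establish only equiprobability.

In this paper, we analyze the equiprobable distribution on assignments that has the greatest entropy. It can be sampled approximately in polynomial time. It leaves the graph, and hence the generalized quasi-identifiers (QIs), unchanged. Our main result, Theorem 2, bounds the disclosure about *every* group of tuples to an adversary who knows everything about all the others. It implies that, for independent SVs with a common fixed distribution, *the homogeneous graph is asymptotically the one that discloses the most*. Table 1 summarizes the results for such SVs.

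**Table 1:** Disclosure for $n$ independent SVs with a common fixed distribution $\phi$. $M(\ell)$ is the entropy of the histogram of $\ell$ draws from $\phi$.

| | Homogeneous | $\ell$ known assignments | Maximum entropy, any $\ell$-regular graph |
|---|---|---|---|
| Information about the SVs | $\frac n\ell M(\ell)$ | $\ge nH(\phi)-\ln\ell$ | $\le(1+o(1))\frac n\ell M(\ell)$ |
| Further records re-identified after unlimited adaptive leaks | $n/\ell$ | $n-1$ | $O(n\ln\ell/\ell)$ |
| Chance to locate a target after $t$ fixed leaks, $1\le t<\ell$ | $1/(\ell-t)$ | $1$ | $\le(t+1)/\ell$, tight |

Two restrictions apply throughout. First, the graph is built from QIs alone, as in [10]. The algorithms of [12] also consult SVs, and we do not bound what such a choice of graph reveals [28]. Second, our guarantees hold in expectation and, apart from Theorem 7, on average over a group. They do not amount to differential privacy.

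## 2 Background and Related Work

**Background Knowledge.** Martin et al. [19] and Tao et al. [24] study informed adversaries against homogeneous releases. Kifer [18] and Cormode [8] study adversaries who learn a model of the data. For heterogeneous graphs, Choromanski et al. [6] count the matches that remain *possible* after a few links leak, which does not bound how *probable* they are. Edman et al. [11] measure anonymity by the number of perfect matchings, and Infeld [15] shows that partitions maximize that number. We find that this advantage does not carry over to the information disclosed about SVs, to first order. We know of no earlier probabilistic guarantee for arbitrary regular graphs under leaks.

**Counting Assignments.** Radhakrishnan [20] proves Bregman's upper bound on permanents by exposing a matching in random order. Gurvits [13] proves the van der Waerden lower bound through stable polynomials. Playing such bounds against each other is an established method [2, 7, 9]. Applied to the whole graph, it leaves an error of order $n\ln\ell/\ell$, which swamps any small group. Theorem 1 removes that obstacle. Its analytic step is a case of an inequality of Anari and Oveis Gharan [1] (see also [23]), which we reprove for self-containment. For adaptive leaks we adapt a potential due to Huber [14].

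**Stable Polynomials.** A real polynomial is *stable* if it is identically zero or has no root with all variables in the open upper half-plane. We use the following known facts.

**Lemma 1** ([4, 5, 26]). *Linear forms with nonnegative coefficients are stable. Stability is preserved by products, partial derivatives, identifying variables, setting a variable to a real value, and deleting all monomials that are not multi-affine. A nonzero stable polynomial in one variable has only real roots. A multi-affine stable polynomial $h$ satisfies, at all real points,*
$$h\,\partial_c\partial_d h\le \partial_c h\,\partial_d h. \tag{1}$$

**Measuring Disclosure.** We write $H$ for entropy, $I$ for mutual information, and $D(p\|q)$ for relative entropy, all in nats. We use the bound $D\le\chi^2$, Pinsker's inequality $\frac12\|p-q\|_1^2\le D(p\|q)$, and Stirling's bounds
$$\tfrac12\ln k\le \ln k!-k\ln k+k\le 1+\tfrac12\ln k\qquad(k\ge1).\tag{2}$$

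## 3 Maximum-Entropy Assignment

Let $G$ be a simple $\ell$-regular bipartite graph, $\ell\ge2$, between $n$ tuples and $n$ records. An assignment $\pi$ maps each tuple $i$ to an adjacent record $\pi(i)$, its *link*. The *owner* of record $c$ is $o(c)=\pi^{-1}(c)$. Tuple $i$ has SV $s_i$, and record $c$ is published with $s'_c=s_{o(c)}$.

A *scheme* is a distribution on assignments. It is *equiprobable* if every edge has probability $1/\ell$.

**Definition 1** (Threat model). *The graph and the scheme are fixed and public. The SVs are independent of each other and of $\pi$. Each $s_i$ has an arbitrary distribution $\phi_i$ on $m$ values, known to the adversary. For a nonempty set $A$ of tuples with complement $S$, the adversary sees $V=(s',s_S,\pi_S)$.*

Thus the adversary holds the release, together with the values and links of everyone outside $A$. Since $\phi_i$ may depend on the QIs of $i$, the model allows any correlation between a person's QIs and SV. Table 2 lists our notations.

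**Table 2:** Notations

| Symbol | Meaning |
|---|---|
| $U=\pi(A)$ | the *open* records, which $\pi_S$ determines |
| $K_c$ | the number of *candidates* of $c$, i.e., its neighbors in $A$ |
| $N(A)$ | the records with $K_c\ge1$ |
| $g=\lvert N(A)\rvert/\ell$ | the *span* of $A$ |
| $K=\lvert A\rvert/g$ | the mean of $K_c$ over $N(A)$ |

In a homogeneous graph, $g$ is the number of groups that meet $A$. In any graph, $K\ge\ell|A|/n$. Under an equiprobable scheme, $\Pr[c\in U]=K_c/\ell$.

**Problem 1.** *Given $G$, find one equiprobable scheme that keeps $I(s_A;V)$ small for all $A$ and all priors at once.*

### 3.1 The Scheme

A scheme is *weighted* if $\Pr[\pi]$ is proportional to $w(\pi)=\prod_iW_{i\pi(i)}$ for a nonnegative matrix $W$. The vector with $1/\ell$ on each edge lies in the relative interior of the perfect matching polytope of $G$. By convex duality, the equiprobable scheme of maximum entropy is therefore weighted [22].

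**Algorithm 1: Maximum-entropy assignment**

1. Find edge parameters $\theta$ that minimize $\ln\sum_\pi\exp(\sum_i\theta_{i\pi(i)})-\frac1\ell\sum_e\theta_e$.
2. Draw $\pi$ from the weighted scheme with $W_e=\exp(\theta_e)$ on the edges of $G$.
3. Publish each record $c$ with the value $s_{o(c)}$.

Jerrum, Sinclair and Vigoda [17] count and sample weighted assignments approximately in polynomial time. Given such a counter, Singh and Vishnoi [22] solve Line 1 approximately in polynomial time for marginals that lie inverse-polynomially deep in the relative interior, as ours do. Together, these results sample the scheme within total variation distance $\eta$ in time polynomial in $n$ and $1/\eta$. Our theorems concern the exact scheme.

### 3.2 Example

In a ring generalization [27], tuple $i$ matches records $i,\dots,i+\ell-1$ modulo $n$. Let $\ell=1000$ and $n\ge2000$, let the SVs be fair bits, and let $A$ be 1000 consecutive tuples. Then $g<2$ and $K\approx500$.

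A uniformly random cyclic shift is equiprobable, and it discloses all $1000\ln2\approx693$ nats of $s_A$ to the adversary of Definition 1. By Theorem 2 below, Algorithm 1 discloses fewer than 21 nats, whatever $n$ is.

### 3.3 Proof of Residual Entropy

We first show that the assignment stays random inside $A$ when all other links are known.

**Lemma 2.** *Let $F(z,y)=Q(y)+zR(y)$ be stable with nonnegative coefficients, and let $x\in[0,1]$. Then*
$$R(0)+Q'(0)\ge (x/e)^x\inf_{z,y>0}\frac{F(z,y)}{z^{1-x}y^x}.$$

*Proof.* Let $F\neq0$, and write $Q_j,R_j$ for the coefficients of $Q,R$. We may assume $Q_0>0$; otherwise apply the result to $F(z+\eta,y+\eta)\ge F(z,y)$ and let $\eta\to0$.

For fixed $z>0$, the polynomial $F(z,\cdot)$ has only negative roots. Applying $1+a\le e^a$ to its factors gives
$$F(z,y)\le(Q_0+R_0z)\exp\Big(y\,\frac{Q_1+R_1z}{Q_0+R_0z}\Big)\le(Q_0+R_0z)\,e^{yQ_1/Q_0}.$$
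The second step uses $Q_0R_1\le Q_1R_0$, which is (1) for the multi-affine part of $F$.

Divide the last bound by $z^{1-x}y^x$ and take the infimum over $z$ and $y$ separately. The result is
$$(e/x)^x\Big(\frac{R_0}{1-x}\Big)^{1-x}\Big(\frac{Q_1}{x}\Big)^x,$$
where a factor with exponent zero is read as 1. By the weighted AM–GM inequality, this is at most $(e/x)^x(R_0+Q_1)$. □

For a set $T$ of tuples, let $h_T(z)=\sum_\sigma w(\sigma)\prod_{c\in\sigma(T)}z_c$. Here $\sigma$ ranges over the injections of $T$ into the records, and $w(\sigma)=\prod_{j\in T}W_{j\sigma(j)}$. This polynomial is the multi-affine part of $\prod_{j\in T}\sum_cW_{jc}z_c$, hence it is stable.

**Theorem 1.** *Consider any weighted scheme on any bipartite graph, and any set $A$ of tuples with complement $S$. With $x_c=\Pr[c\in\pi(A)]$,*
$$H(\pi_A\mid\pi_S)\ \ge\ \sum_{i\in A}H(\pi(i))+\sum_cx_c\ln x_c-|A|.$$

*Proof.* Let $Z=\sum_\pi w(\pi)$ and $F_0(z,y)=h_S(z)\prod_{i\in A}\sum_cW_{ic}y_c$. For $c=1,\dots,n$, obtain $F_c$ from $F_{c-1}$ by identifying $z_c$ with $y_c$, differentiating in that variable, and setting it to zero. Each $F_c$ is stable, has nonnegative coefficients, and is affine in each remaining $z_d$. These steps keep exactly the terms that use every record once, so $F_n=Z$.

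Let $C_c$ be the infimum of $F_c/\prod_{d>c}z_d^{1-x_d}y_d^{x_d}$ over positive arguments. Lemma 2, applied with the later variables fixed, gives $C_c\ge(x_c/e)^{x_c}C_{c-1}$. Since $\sum_cx_c=|A|$,
$$\ln Z\ge\ln C_0+\sum_cx_c\ln x_c-|A|.$$

To bound $C_0$, apply Jensen's inequality with the distribution of $\pi_S$ and with that of each $\pi(i)$:
$$\ln h_S(z)\ge H(\pi_S)+\mathbb E\ln w(\pi_S)+\sum_c(1-x_c)\ln z_c,$$
$$\ln\sum_cW_{ic}y_c\ge H(\pi(i))+\mathbb E\ln W_{i\pi(i)}+\sum_c\Pr[\pi(i)=c]\ln y_c.$$
Summing yields $\ln C_0\ge H(\pi_S)+\sum_{i\in A}H(\pi(i))+\mathbb E\ln w(\pi)$. Since $\ln Z=H(\pi)+\mathbb E\ln w(\pi)$, the weights cancel and the claim follows. □

For the maximum-entropy scheme, $H(\pi(i))=\ln\ell$ and $x_c=K_c/\ell$. Thus $H(\pi_A\mid\pi_S)\ge\frac1\ell\sum_c(K_c\ln K_c-K_c)$. By (2) and concavity,
$$\Gamma:=\frac1\ell\sum_c\ln K_c!-H(\pi_A\mid\pi_S)\le\frac1\ell\sum_{c\in N(A)}\big(1+\tfrac12\ln K_c\big)\le g\big(1+\tfrac12\ln K\big).\tag{3}$$

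### 3.4 Exposing the Records

Order the records uniformly at random, independently of everything else. Let $\mathcal F_c$ consist of $\pi_S$, the order, and the owners of the records before $c$.

For $c\in U$, let $B_c$ be the set of candidates of $c$ that own no earlier record. Let $q_c$ be the distribution of $o(c)$ given $\mathcal F_c$, and let $u_c$ be uniform on $B_c$.

**Lemma 3.** *(a) Given $\pi$ with $c\in U$, the size $|B_c|$ is uniform on $\{1,\dots,K_c\}$. Given also that size, $B_c\setminus\{o(c)\}$ is a uniform subset of the other candidates.*

*(b) Under an equiprobable scheme, given $c\in U$ and $|B_c|=b$, the set $B_c$ is a uniform $b$-subset of the candidates and $o(c)$ is uniform in it. Moreover, $\mathbb E\sum_{c\in U}D(q_c\|u_c)=\Gamma$.*

*Proof.* The candidates own $K_c$ distinct records, including $c$, whose relative order is uniform. This proves (a).

Under equiprobability, it follows that $\Pr[o(c)=i,\,B_c=B]$ depends only on $|B|$ for $i\in B$. This gives the first claim of (b). Lastly, the chain rule gives $H(\pi_A\mid\pi_S)=\mathbb E\sum_{c\in U}H(q_c)$, while (a) gives $\mathbb E\sum_{c\in U}\ln|B_c|=\frac1\ell\sum_c\ln K_c!$. Subtracting completes the proof. □

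## 4 Hiding Sensitive Values

### 4.1 Delimiting Disclosure

Let $M(k)$ be the entropy of the histogram of $k$ independent draws from a distribution $\phi$. Suppose that all SVs have distribution $\phi$. A homogeneous release then reveals exactly the histogram of the members of $A$ in each group, so it discloses $\frac1\ell\sum_cM(K_c)$ nats. We now bound the disclosure of every regular graph.

**Theorem 2.** *Consider the maximum-entropy scheme on any $\ell$-regular graph, and any set $A$, under Definition 1.*

*(a) For all priors, $I(s_A;V)\le mg\,(2+\frac12\ln K)$.*

*(b) If all priors equal $\phi$, then for every integer $r\ge3$,*
$$I(s_A;V)\le\frac1\ell\sum_cM(K_c)+(m-1)\,g\Big(r+\frac{1+\frac12\ln K}{\ln r-1}\Big).$$

*Proof.* For a distribution $q$ on tuples, let $s(q)$ be the distribution of the SV of a tuple drawn from $q$. Let $\bar\phi_c$ be the mean of $\phi_i$ over the candidates of $c$, and let $K_{cv}$ count the candidates with value $v$.

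The view is equivalent to $(s'_U,s_S,\pi_S)$, and $s_A,s_S,\pi$ are independent. Hence
$$I(s_A;V)=H(s'_U\mid\pi_S)-H(s'_U\mid\pi_S,s_A).$$
We have $\Pr[c\in U,\,s'_c=v]=K_c\bar\phi_c(v)/\ell$. Bounding entropy by the cross-entropy against $\prod_{c\in U}\bar\phi_c$ shows that the first term is at most $\frac1\ell\sum_cK_cH(\bar\phi_c)$.

Expand the second term by the chain rule along the random order. The values of earlier open records are functions of $\mathcal F_c$ and $s_A$. So that term is at least $\mathbb E\sum_{c\in U}H(s(q_c))$.

By Lemma 3(b), the mean of $s(q_c)$ given $c\in U$, $B_c$ and $s_A$ is $s(u_c)$. Therefore
$$\mathbb E\sum_{c\in U}H(s(q_c))=\mathbb E\sum_{c\in U}H(s(u_c))-X,\qquad X:=\mathbb E\sum_{c\in U}D\big(s(q_c)\,\|\,s(u_c)\big).$$

Now fix $s_A$, and list the values of the candidates of $c$ in uniformly random order. This list has entropy $\ln(K_c!/\prod_vK_{cv}!)$. Each entry, given the earlier ones, follows the empirical distribution of the values that remain. The entropy of the list is thus the sum, over $b=1,\dots,K_c$, of the expected empirical entropy of a uniform $b$-subset. By Lemma 3, this sum equals $\ell\,\mathbb E[\mathbf 1_{c\in U}H(s(u_c))\mid s_A]$. Altogether,
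$$I(s_A;V)\le\frac1\ell\sum_{c\in N(A)}\Lambda_c+X,\qquad\Lambda_c:=K_cH(\bar\phi_c)-\mathbb E\ln\frac{K_c!}{\prod_vK_{cv}!}.\tag{4}$$

*(a)* Let $\hat\phi_c(v)=K_{cv}/K_c$. By (2),
$$\ln\frac{K_c!}{\prod_vK_{cv}!}\ge K_cH(\hat\phi_c)-m-\frac{m-1}2\ln K_c.$$
Independence gives $\operatorname{Var}K_{cv}\le K_c\bar\phi_c(v)(1-\bar\phi_c(v))$, so
$$H(\bar\phi_c)-\mathbb EH(\hat\phi_c)=\mathbb ED(\hat\phi_c\|\bar\phi_c)\le\mathbb E\chi^2(\hat\phi_c\|\bar\phi_c)\le\frac{m-1}{K_c}.$$
Thus $\Lambda_c\le2m-1+\frac{m-1}2\ln K_c$. By data processing and Lemma 3(b), $X\le\Gamma$. Equations (3) and (4) and concavity give (a).

*(b)* Here $\Lambda_c=M(K_c)$, because a sequence of independent draws from $\phi$ is uniform given its histogram. It remains to improve the bound on $X$.

Fix $\mathcal F_c$ and let $b=|B_c|$. The term of $c$ vanishes if $b=1$, so let $b\ge2$. Condition also on $f=s(u_c)$. The values in $B_c$ are then uniformly permuted, so $s(q_c)(v)$ has mean $f(v)$ and variance $f(v)(1-f(v))\frac b{b-1}\|q_c-u_c\|_2^2$. Using $D\le\chi^2$,
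$$\mathbb E\big[D(s(q_c)\|s(u_c))\mid\mathcal F_c\big]\le(m-1)\frac{\chi^2(q_c\|u_c)}{b-1}.$$

The last fraction is at most 1. Each $b\le K_c$ satisfies $\Pr[c\in U,\,|B_c|=b]=1/\ell$. So the sizes $b\le r$ contribute at most $(m-1)gr$ to $X$.

For $b>r$, observe that
$$\frac{a\ln a-a+1}{(a-1)^2}=\int_0^1\frac{1-\tau}{1+\tau(a-1)}\,d\tau$$
decreases in $a$, and that $q_c/u_c\le b$. Hence
$$D(q_c\|u_c)\ge\frac{b\ln b-b+1}{(b-1)^2}\,\chi^2(q_c\|u_c)\ge(\ln r-1)\frac{\chi^2(q_c\|u_c)}{b-1}.$$
These sizes contribute at most $(m-1)\Gamma/(\ln r-1)$. Equations (3) and (4) give (b). □

**Corollary 1.** *Fix a distribution $\phi$ with $m\ge2$ positive entries, and let all SVs be independent draws from it. As $\ell\to\infty$, uniformly over $n$ and all $\ell$-regular graphs, the maximum-entropy scheme satisfies*
$$I(s;s')\le\big(1+O(1/\ln\ln\ell)\big)\,\frac n\ell M(\ell).$$
*Homogeneous groups of size $\ell$ disclose exactly $\frac n\ell M(\ell)$.*

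*Proof.* In Theorem 2(b), let $A$ contain all tuples and let $r=\lceil\sqrt{\ln\ell}\rceil+2$. Then use the standard estimate $M(\ell)=\frac{m-1}2\ln\ell+O(1)$. □

### 4.2 Necessity of the Span

The homogeneous graph shows that the logarithm in Theorem 2(a) is needed. The factor $g$ is needed on every graph and for every group.

**Theorem 3.** *If the SVs are independent fair signs, every equiprobable scheme has $I(s_A;V)\ge g/2$ for every $A$.*

*Proof.* Here $s'$ consists of fair signs independent of $\pi$. Let $p_c(i)=\Pr[o(c)=i\mid\pi_S]$. For $i\in A$, we have $\mathbb E[s_i\mid V]=\sum_{c\in U}p_c(i)s'_c$. By independence and Pinsker's inequality,
$$I(s_A;V)\ge\sum_{i\in A}I(s_i;V)\ge\tfrac12\,\mathbb E\sum_{c\in U}\|p_c\|_2^2\ge\tfrac12\,\mathbb E\sum_{c\in U}\frac1{K_c}=\frac g2.\qquad\square$$

For such SVs, Algorithm 1 is therefore within a factor $8+2\ln K$ of the best equiprobable scheme, even one designed with knowledge of $A$.

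### 4.3 Proof of β-likeness for Most Tuples

The $\beta$-likeness requirement bounds the ratio of posterior to prior confidence by $1+\beta$ [12]. Let $\kappa_\beta=(1+\beta)\ln(1+\beta)-\beta$.

**Theorem 4.** *In the setting of Theorem 2, let the adversary see $V$ and then adaptively obtain the SVs of any further tuples. Let $\psi_i$ be the final posterior of $s_i$, and let $\beta,f>0$. Call an unqueried tuple $i\in A$* exposed *if $\psi_i(v)>(1+\beta)\phi_i(v)$ for some $v$ with $\phi_i(v)\ge f$. The expected number of exposed tuples is at most*
$$|A|\cdot\frac{m\,(2+\frac12\ln K)}{f\,\kappa_\beta\,K}.$$

*Proof.* Fix $V$ and the adversary's coins, so that the queries form a decision tree on $s_A$. Under the prior, the unqueried values at any leaf remain independent with distributions $\phi_i$. Apply the chain rule for $D$, then its superadditivity against a product distribution, and average over $V$. This gives
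$$\mathbb E\sum_{i\text{ unqueried}}D(\psi_i\|\phi_i)\le I(s_A;V).$$
Write $D(\psi_i\|\phi_i)=\sum_v\phi_i(v)(a_v\ln a_v-a_v+1)$ with $a_v=\psi_i(v)/\phi_i(v)$. All terms are nonnegative, so an exposed tuple contributes at least $f\kappa_\beta$. Now apply Theorem 2(a). □

## 5 Hiding Identities

In this section and in Section 6.1, all SVs have the same distribution. Then $s'$ is independent of $\pi$, and only leaked links inform the adversary about the assignment.

For an open record $c$, let $p_c$ be the posterior of its owner. Its *deficit* is $\delta_c=\ln K_c-H(p_c)$. A *re-identification attack* names one owner for each open record. The inequality $\mathbb E_pf\le D(p\|u)+\ln\mathbb E_ue^f$, with $u$ uniform and $f$ the indicator of the named tuple, gives
$$\max_ip_c(i)\le\delta_c+2/K_c.\tag{5}$$

### 5.1 Fixed Leaks

We need a form of Bregman's bound that retains the deficits.

**Lemma 4.** *Let $\nu$ be any distribution on the perfect matchings between $A$ and $U$ in $G$. Let $\delta_c$ be the deficits of its marginals. Then*
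$$H(\nu)\le\sum_{c\in U}\Big(\frac{\ln K_c!}{K_c}-\frac{\delta_c}4\Big).$$

*Proof.* Expose the records in random order. Consider a record $c$ with $k=K_c\ge2$; the case $k=1$ is trivial. Write $p=p_c$, and let $u$ be uniform on the candidates. The term of $c$ in the chain rule is at most the cross-entropy $\mathbb E\ln\big(p(B_c)/p(o(c))\big)$.

By Lemma 3(a), given $o(c)=i$ and $|B_c|=b$, the mean of $p(B_c)$ is
$$p(i)+\frac{b-1}{k-1}(1-p(i))=b\,p^{(b)}(i),$$
where $p^{(b)}=\lambda_bp+(1-\lambda_b)u$ and $\lambda_b=\frac{k-b}{b(k-1)}$. By Jensen's inequality, the term of $c$ is at most $\frac1k\sum_{b=1}^k\big(\ln b-D(p\|p^{(b)})\big)$.

Since $p-u$ sums to zero, $\chi^2(p\|u)=k\|p-u\|_2^2\le\frac k2\|p-u\|_1^2\le k\delta_c$. Therefore
$$\delta_c-D(p\|p^{(b)})=\sum_ip(i)\ln\big(1+\lambda_b(kp(i)-1)\big)\le\lambda_b\chi^2(p\|u)\le k\lambda_b\delta_c.$$
For $j=k-b\le(k-1)/2$, we have $k\lambda_b\le2j/(k-1)$. Hence
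$$\sum_bD(p\|p^{(b)})\ge\delta_c\sum_{j\ge0}\Big(1-\frac{2j}{k-1}\Big)_+\ge\frac{k+1}4\,\delta_c.$$
The last step holds because the trapezoid rule overestimates the integral of a convex function. □

Following [21], define the *effective anonymity* of the open records as $\exp\big(\frac1{|A|}\mathbb E\sum_{c\in U}H(p_c)\big)$.

**Theorem 5.** *Under the maximum-entropy scheme, for every fixed $A$,*
$$\mathbb E\sum_{c\in U}\delta_c\le4\Gamma\le g\,(4+2\ln K).$$
*Consequently, the effective anonymity is at least $K-2\ln K-4$. It is also at least $1-(4+2\ln K)/K$ times that of any equiprobable scheme.*

*Proof.* Apply Lemma 4 given $\pi_S$, take expectations, and use (3). This proves the displayed bound.

Under every equiprobable scheme, the mean of $\ln K_c$ over open records equals $\sum_cK_c\ln K_c/(\ell|A|)$. This mean bounds the mean entropy from above, and by convexity it is at least $\ln K$. The maximum-entropy scheme falls short of it by at most $(4+2\ln K)/K$. Now use $e^{-a}\ge1-a$. □

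### 5.2 Adaptive Leaks

An adversary may also choose each leak in view of the previous ones. Against homogeneous groups, such an adversary re-identifies $n/\ell$ further records in expectation.

**Theorem 6.** *Under the maximum-entropy scheme, let an adversary adaptively obtain the links of any number of tuples and then name an owner for each open record. The expected number of correct names is at most $4n(4+\ln\ell)/\ell$.*

*Proof.* Let $\gamma_0=4$ and $\gamma_{k+1}=\gamma_ke^{1/\gamma_k}$. Then $\gamma_k+1\le\gamma_{k+1}\le\gamma_k+1+1/\gamma_k$, so $\gamma_\ell\le\ell+4+\ln\ell$.

With $a=k/\gamma_{k-1}$, we have
$$\frac{k(\gamma_{k-1}/e)^{k-1}}{(\gamma_k/e)^k}=ae^{1-a}\le1.$$
Thus $(\gamma_k/e)^k/k!$ is nondecreasing. Since $\ln(\gamma_1/e)>\frac12$,
$$\ln(\gamma_k/e)\ge(\ln k!+\tfrac12)/k\qquad(k\ge1).\tag{6}$$

Fix $s'$ and the adversary's coins. Give each node of the decision tree the potential $\Psi=\prod_{c\in U}(\gamma_{K_c}/e)$, where $U$ and $K_c$ refer to the tuples not yet queried.

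Suppose that a node queries $i$. Let $a=\sum_c1/\gamma_{K_c-1}$, summed over the open neighbors of $i$. The child with answer $c$ has potential $\Psi e^{1-a}/\gamma_{K_c-1}$. The children's potentials thus sum to $\Psi ae^{1-a}\le\Psi$.

It follows that the leaves have total potential at most $(\gamma_\ell/e)^n$. The leaf $T$ that is reached therefore satisfies $H(T)\le n\ln(\gamma_\ell/e)-\mathbb E\ln\Psi(T)$. Theorem 1 gives $H(\pi)\ge n(\ln\ell-1)$. Together with (6),
$$H(\pi\mid T)\ge\mathbb E\sum_{c\in U}\frac{\ln K_c!+\frac12}{K_c}-n\ln\frac{\gamma_\ell}\ell.$$
Comparing with Lemma 4 at each leaf yields
$$\mathbb E\sum_{c\in U}\Big(\delta_c+\frac2{K_c}\Big)\le4n\ln\frac{\gamma_\ell}\ell\le\frac{4n(4+\ln\ell)}\ell.$$
The claim follows from (5). □

## 6 Resistance to Attacks

### 6.1 Targeted Attacks

We now protect each single tuple. For a target $i$, define the *confidence gain*
$$\mathcal G=\mathbb E\max_c\frac{\Pr[\pi(i)=c\mid\text{leaks}]}{\Pr[\pi(i)=c]},$$
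where $c$ ranges over the records of positive probability. Its logarithm is the maximal leakage of [16].

**Theorem 7.** *Consider any weighted scheme on any bipartite graph, and any target. If the links of $t$ fixed other tuples leak, then $\mathcal G\le t+1$. If the $t$ tuples are chosen adaptively, then $\mathcal G\le2^t$.*

*In particular, under the maximum-entropy scheme, the target's record is guessed with probability at most $(t+1)/\ell$ or $2^t/\ell$, respectively.*

The proof has two steps. The first is the negative dependence of stable polynomials [3]. The second transposes the resulting bound by a fixed-point argument akin to uplink–downlink duality [25].

*Proof.* Let $S$ be the fixed leaked set, and let $h=h_T$, where $T$ contains the tuples outside $S\cup\{i\}$. For a set $J$ of $t+1$ records, let $\omega(J)$ be the coefficient in $h$ of the monomial that omits exactly $J$. For a set $B$ of $t$ records, write $\omega(B+c)$ for $\omega(B\cup\{c\})$, and take it to be zero if $c\in B$. Then
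$$\Pr[\pi(i)=c,\ \pi_S=\sigma]=W_{ic}\,w(\sigma)\,\omega(\sigma(S)+c)/Z.\tag{7}$$

We claim that, for every vector $a\ge0$, there is $\rho\ge0$ with $\sum_c\rho_c=t+1$ such that
$$a_c\,\omega(B+c)\le\rho_c\sum_da_d\,\omega(B+d)\qquad\text{for all }B,c.\tag{8}$$

By compactness, it suffices to treat $a>0$. Draw $J$ with probability proportional to $\omega(J)\prod_{d\in J}a_d$, and let $\rho_c=\Pr[c\in J]$. Then $\rho_c=1-z_c\partial_ch/h$ at the point $z_d=1/a_d$. By (1), this expression is nondecreasing in each $z_d$ with $d\ne c$.

Lowering $z_d$ to zero for all $d\in B$ conditions on $B\subseteq J$. Thus $\Pr[c\in J\mid B\subseteq J]\le\rho_c$ for $c\notin B$, which is (8). If $c\in B$ or $\Pr[B\subseteq J]=0$, the left side of (8) vanishes. This proves the claim.

Let $C$ be the support of $\pi(i)$, and write $P(\sigma\mid c)=\Pr[\pi_S=\sigma\mid\pi(i)=c]$. For each $\sigma$, choose $\hat c(\sigma)\in C$ that maximizes $P(\sigma\mid c)$. Define a stochastic matrix on $C$ by $R_{cd}=\sum_{\sigma:\hat c(\sigma)=d}P(\sigma\mid c)$. By Bayes' rule, $\mathcal G=\sum_cR_{cc}$.

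Fix $\eta\in(0,1)$. Consider the chain that follows $R$ with probability $1-\eta$ and otherwise jumps uniformly. Its stationary distribution $\xi$ is positive and satisfies $(1-\eta)\xi R\le\xi$.

Apply (8) with $a_c=\xi_cW_{ic}/\Pr[\pi(i)=c]$ on $C$, and $a_c=0$ elsewhere. By (7),
$$\xi_cP(\sigma\mid c)\le\rho_c\sum_{d\in C}\xi_dP(\sigma\mid d).$$
Summing over the $\sigma$ with $\hat c(\sigma)=c$ gives $\xi_cR_{cc}\le\rho_c(\xi R)_c\le\rho_c\xi_c/(1-\eta)$. Hence $\mathcal G\le(t+1)/(1-\eta)$, and we let $\eta\to0$.

For adaptive leaks, the posterior after each leak is a weighted scheme on the remaining graph. The overall ratio is at most the product of the $t$ largest one-step ratios. By the case $t=1$, each factor has conditional expectation at most 2. □

**Theorem 8.** *If $L$ divides $\ell$, there is an $\ell$-regular graph with a target whose record can be guessed with probability at least $L/\ell$ under every scheme. The attack needs either $L-1$ fixed leaks or $\lceil\log_2L\rceil$ adaptive ones.*

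*Proof.* Take $L$ blocks, each a complete bipartite graph on $\ell$ records and $\ell-1$ tuples. Add the target and $L-1$ *gate* tuples.

Give each record one more neighbor, as follows. In block $r$, join $\ell/L$ records to the target, $(r-1)\ell/L$ to gate $r-1$, and $(L-r)\ell/L$ to gate $r$. All degrees are now $\ell$.

Every assignment sends exactly one added tuple to each block. Blocks $1,\dots,r$ receive gates $1,\dots,r-1$ and either gate $r$ or the target. So the link of gate $r$ reveals whether the target lies in the first $r$ blocks. Querying all gates, or running a binary search, finds the target's block, where it has only $\ell/L$ matches. □

Both bounds of Theorem 7 are thus attained, whenever $t+1$ or $2^t$, respectively, divides $\ell$. For $L=\ell$, leaking the gates exposes the target completely, although $K\ge\ell-1$. The averaging in Theorems 2, 4 and 5 therefore cannot be removed.

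Such fragile targets are, however, rare. Almost all tuples resist $o(\ell)$ adaptive leaks chosen specifically against them, as they do in homogeneous groups.

**Theorem 9.** *Let $k=\ell/(t+1)>1$. Under the maximum-entropy scheme, attack each tuple $i$ separately with its own $t$ adaptive leaks of other tuples. Let $d_i$ be the expected total variation distance between the posterior and the prior of $\pi(i)$. Then*
$$\frac1n\sum_id_i\le e\sqrt{\frac{2+\ln(1+k)}k}+\frac2{k-1}.$$

*Proof.* We may assume that each attack is deterministic and queries exactly $t$ distinct tuples. Let $E_i$ be the set of records whose posterior exceeds $1/\ell$ after the attack on $i$. Then $d_i=\Pr[\pi(i)\in E_i]-\mathbb E|E_i|/\ell$.

Put each tuple in $A$ independently with probability $\alpha=1/(t+1)$. Let $p_c$ be the posterior of $o(c)$ given $(A,\pi_S)$. Let $\mathcal E_i$ be the event that $i\in A$ and the attack on $i$ queries only $S$. Given $\pi$, it has probability $\lambda=\alpha(1-\alpha)^t\ge\alpha/e$. The pair $(A,\pi_S)$ determines this event and, when it occurs, the set $E_i$. Hence
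$$\mathbb E\Big[\mathbf 1_{\mathcal E_i}\sum_{c\in E_i\cap U}p_c(i)\Big]=\lambda\Pr[\pi(i)\in E_i].$$

Now condition on $\pi$ and $\mathcal E_i$. A neighbor $c\ne\pi(i)$ of $i$ is open with probability at most $\alpha$. Given that a neighbor $c$ is open, $K_c$ stochastically dominates $1+\operatorname{Bin}(\ell-t-2,\alpha)$. The mean of $1/K_c$ is then at most $1/((\ell-t-1)\alpha)=1/(k-1)$. So the conditional mean of $\sum_{c\in E_i\cap U}1/K_c$ is at most
$$\frac{|E_i|}{\ell-t-1}+\frac1{k-1}\le\frac{|E_i|}\ell+\frac2{k-1}.$$

Subtract and sum over $i$. Pinsker's inequality and Cauchy–Schwarz then give
$$\lambda\sum_i\Big(d_i-\frac2{k-1}\Big)\le\mathbb E\sum_{c\in U}\sum_i\Big(p_c(i)-\frac1{K_c}\Big)_+\le\sqrt{\frac{\alpha n}2\,\mathbb E\sum_{c\in U}\delta_c}.$$
Since $\mathbb EK_c=k$, Theorem 5 and the middle bound in (3) give $\mathbb E\sum_{c\in U}\delta_c\le\frac n\ell(4+2\ln(1+k))$. Dividing by $\lambda n$ proves the claim. □

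### 6.2 Learning Attacks

The attacks in [8, 18] learn how QIs predict SVs. Suppose that the SVs are independent given some unknown population model $\Theta$, which may be of any complexity, and that $\pi$ is drawn independently of both. Applying Theorem 2(a) conditionally on $\Theta$ gives
$$\frac1{|A|}\sum_{i\in A}H(s_i\mid V)\ \ge\ \frac1{|A|}\sum_{i\in A}H(s_i\mid\Theta)-\frac{m\,(2+\frac12\ln K)}K.$$
Thus no learner beats the true population model, in mean logarithmic loss over $A$, by more than the last term. The release may still help the adversary learn that model.

## 7 Conclusions

We showed that maximum-entropy assignment protects heterogeneous generalization against informed adversaries, for independent SVs and any regular graph built from QIs alone. For SVs with a common fixed distribution, it asymptotically discloses no more than homogeneous grouping, and its worst-case response to targeted leaks is optimal.

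Our group bounds on SVs become informative when $K$ is large compared with $m\ln K$. They therefore call for larger $\ell$ than the $\ell$-diversity experiments of [12] use, whereas Theorem 7 has no such requirement. We do not know whether the factor $\ln\ell$ in Theorem 6 is necessary, or whether a sampler fast enough for large tables can achieve the same guarantees.

## References

[1] N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. In *STOC*, 2017.

[2] N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. In *FOCS*, 2019.

[3] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22, 2009.

[4] P. Brändén. Polynomials with the half-plane property and matroid theory. *Adv. Math.*, 216, 2007.

[5] Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner. Homogeneous multivariate polynomials with the half-plane property. *Adv. Appl. Math.*, 32, 2004.

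[6] K. Choromanski, T. Jebara, and K. Tang. Adaptive anonymity via b-matching. In *NIPS*, 2013.

[7] M. Christoph, N. Draganić, A. Girão, E. Hurley, L. Michel, and A. Müyesser. Cycle-factors of regular graphs. Preprint, 2025.

[8] G. Cormode. Personal privacy vs population privacy: learning to attack anonymization. In *KDD*, 2011.

[9] B. Cuckler and J. Kahn. Entropy bounds for perfect matchings and Hamiltonian cycles. *Combinatorica*, 29, 2009.

[10] K. Doka, M. Xue, D. Tsoumakos, and P. Karras. k-anonymization by freeform generalization. In *ASIACCS*, 2015.

[11] M. Edman, F. Sivrikaya, and B. Yener. A combinatorial approach to measuring anonymity. In *IEEE ISI*, 2007.

[12] O. Gkountouna, K. Doka, M. Xue, J. Cao, and P. Karras. One-off disclosure control by heterogeneous generalization. In *USENIX Security*, 2022.

[13] L. Gurvits. Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 15, 2008.

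[14] M. Huber. Exact sampling from perfect matchings of dense regular bipartite graphs. *Algorithmica*, 44, 2006.

[15] E. J. Infeld. k-anonymity by partitions maximizes perfect matchings. arXiv:2606.10133, 2026.

[16] I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 66, 2020.

[17] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51, 2004.

[18] D. Kifer. Attacks on privacy and deFinetti's theorem. In *SIGMOD*, 2009.

[19] D. J. Martin, D. Kifer, A. Machanavajjhala, J. Gehrke, and J. Y. Halpern. Worst-case background knowledge for privacy-preserving data publishing. In *ICDE*, 2007.

[20] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 77, 1997.

[21] A. Serjantov and G. Danezis. Towards an information theoretic metric for anonymity. In *PET*, 2002.

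[22] M. Singh and N. K. Vishnoi. Entropy, optimization and counting. In *STOC*, 2014.

[23] D. Straszak and N. K. Vishnoi. Real stable polynomials and matroids: optimization and counting. In *STOC*, 2017.

[24] Y. Tao, X. Xiao, J. Li, and D. Zhang. On anti-corruption privacy preserving publication. In *ICDE*, 2008.

[25] P. Viswanath and D. N. C. Tse. Sum capacity of the vector Gaussian broadcast channel and uplink–downlink duality. *IEEE Trans. Inf. Theory*, 49, 2003.

[26] D. G. Wagner. Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.*, 48, 2011.

[27] W. K. Wong, N. Mamoulis, and D. W. L. Cheung. Non-homogeneous generalization in privacy preserving data publishing. In *SIGMOD*, 2010.

[28] X. Xiao, Y. Tao, and N. Koudas. Transparent anonymization: thwarting adversaries who know the algorithm. *ACM TODS*, 35, 2010.

[29] M. Xue, P. Karras, C. Raïssi, J. Vaidya, and K.-L. Tan. Anonymizing set-valued data by nonreciprocal recoding. In *KDD*, 2012.
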